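# Primal-dual Moving Horizon Estimation for Linear Systems with Convex Constraints: a Worst-case Sharp Stability Condition and an Offset-free Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies learned moving horizon estimators for linear systems with closed convex noise constraints. Cao et al. accept a learned estimate when its duality gap is at most $\Delta$, and for long horizons they bound its error up to an offset of order $\sqrt\Delta$. We bound the error of every feasible estimator whose cost is at most $\kappa$ times the optimum plus $\Delta$. The contraction factor is an explicit function of $\kappa$, the horizon, the discount factor and two constants of a Riccati recursion, and it is sharp in the worst case over systems. For $\kappa=1$ and bounded Riccati arrival weights, it is below one for every horizon, with or without discounting. We also show that the offset can occur, and we remove it by a correction that uses a fixed number of projections. With bounded Riccati weights and a large enough number of projections, chosen offline, the corrected estimator is robustly globally exponentially stable for every horizon and for arbitrary outputs of the learned functions. It is feasible and $\Delta$-suboptimal whenever the learned estimate passes the gap test with a prescribed constraint margin.

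## I. Introduction

Reconstructing a state from noisy measurements is a basic task in control and signal processing. When the noise is known to lie in a given set, moving horizon estimation (MHE) can use this knowledge, at the price of solving a constrained optimization problem at every step. For linear systems, nominal stability of exact MHE with Kalman covariance weights goes back to Rao, Rawlings and Lee [2].

Robust stability is usually derived from incremental input/output-to-state stability. Schiller et al. [3] obtain it for nonlinear systems under a condition of the form $4\lambda\gamma^M<1$, where $M$ is the horizon, $\gamma<1$ is the discount factor and $\lambda$ compares two weights. Alessandri [4] uses a condition of the same form and proves practical stability under imperfect optimization. Knüfer and Müller [5] allow suboptimality relative to the cost of the true trajectory, which is not known online. For linear constrained systems, Yang, Manzie and Pu [6] obtain the factor $6\gamma^M$ and assume a solver with feasible, contracting iterates. Arbitrary horizons are possible in schemes that inherit stability from an auxiliary observer [7], [8]. The linear scheme [7] concerns noise-free systems and projects onto the full trajectory constraint set in every iteration.

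Learning the estimation law offline reduces the online work. Following the control framework [9], Cao et al. [1] learn a primal and a dual estimator. They apply the primal estimate if it is feasible and the duality gap is at most $\Delta$, and call a backup estimator otherwise. Their main result [1, Theorem 3] assumes a linear matrix inequality (LMI) and $4\lambda_{\max}\gamma^M<1$. Its error bound contains an offset proportional to $\sqrt\Delta$, which remains when the noise vanishes.

This paper strengthens that theorem in three ways.

1. For estimates whose cost is at most $\kappa$ times the optimum plus $\Delta$, we prove an error bound with an explicit contraction factor $q$ (Theorem 2). For the estimator of [1], the condition $q<1$ reads
$$\Big(\frac{1+\phi}{2}\Big)^2\lambda\gamma^M<1,$$
where $\lambda$ and $\phi\le1$ come from a Riccati recursion. Under the LMI of [1] one may take $\lambda=\lambda_{\max}$. With bounded Riccati weights, the condition holds for every $M\ge1$ and $\gamma\in(0,1]$.

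2. We show that $q$ cannot be reduced in the worst case, for any horizon. For $\kappa=1$, the offset is sharp up to a factor $\sqrt2$ (Theorem 3).

3. We give a correction that removes the offset. If the condition above holds and the Riccati iterates are bounded, $O(1+\sqrt\Delta/\sigma)$ projections per step give robust global exponential stability, whatever the learned functions return (Corollary 3). Feasibility and $\Delta$-suboptimality are kept whenever the gap test is passed with constraint margin $\sigma>0$ (Theorem 1).

The arguments use linearity and convexity, so they do not replace the nonlinear results in [3]–[5], [8].

Section II states the estimation problem and Section III derives a relaxation from its dual. Section IV presents the correction and Section V the stability results. Section VI evaluates the bounds on examples, and Section VII concludes. Longer proofs are in the Appendix.

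**Notation:** $\|\cdot\|$ is the Euclidean norm and $\|x\|_A^2=x^{\mathrm T}Ax$. The integers from $a$ to $b$ form $\mathbb I_{[a,b]}$, and $a_+=\max\{a,0\}$. The projection onto a closed convex set $\mathcal K$ is $\Pi_{\mathcal K}$. The angle between the lines spanned by nonzero vectors $x$ and $y$ is $\angle(x,y)\in[0,\pi/2]$. It satisfies the triangle inequality.

## II. Problem Formulation

Consider the system
$$x_{t+1}=A_tx_t+\xi_t,\qquad y_t=C_tx_t+\zeta_t, \tag{1}$$
with state $x_t\in\mathbb R^n$ and measurement $y_t\in\mathbb R^m$.

**Assumption 1.** The sets $\Xi_\xi$ and $\Xi_\zeta$ are closed and convex, and $\xi_t\in\Xi_\xi$, $\zeta_t\in\Xi_\zeta$ for all $t$.

This assumption is in force throughout. No noise distribution is needed.

Fix $M\ge1$, $\gamma\in(0,1]$, weights $Q,R,P_t\succ0$ and an initial estimate $\hat x_0$. At time $t\ge1$, put $M_t=\min\{t,M\}$ and $s=t-M_t$. As in the stability proof of [1], the prior $\hat x_s$ is the estimate that was actually applied at time $s$.

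**Problem 1** (Constrained MHE). Minimize
$$V=\gamma^{M_t}\|\hat x_{s|t}-\hat x_s\|^2_{P_s^{-1}}+\sum_{i=s}^{t-1}\gamma^{t-1-i}\big(\|\hat\xi_{i|t}\|^2_{Q^{-1}}+\|\hat\zeta_{i|t}\|^2_{R^{-1}}\big) \tag{2}$$
subject to, for $i\in\mathbb I_{[s,t-1]}$,
$$\hat x_{i+1|t}=A_i\hat x_{i|t}+\hat\xi_{i|t},\qquad \hat\zeta_{i|t}=y_i-C_i\hat x_{i|t}, \tag{3}$$
$$\hat\xi_{i|t}\in\Xi_\xi,\qquad \hat\zeta_{i|t}\in\Xi_\zeta. \tag{4}$$

We represent a trajectory by the scaled vector
$$z=\Big(\gamma^{\frac{M_t}2}P_s^{-\frac12}(\hat x_{s|t}-\hat x_s),\ \big\{\gamma^{\frac{t-1-i}2}Q^{-\frac12}\hat\xi_{i|t},\ \gamma^{\frac{t-1-i}2}R^{-\frac12}\hat\zeta_{i|t}\big\}_{i=s}^{t-1}\Big), \tag{5}$$
so that $V=\|z\|^2$. The index $t$ is omitted from objects that belong to one window.

Equations (3) define an affine set $\mathcal A$, whose direction space we call $\mathcal S$. Constraints (4) define a closed convex product set $\mathcal C$. The feasible set $\mathcal F=\mathcal A\cap\mathcal C$ contains the vector $z^\circ$ of the true trajectory. Hence Problem 1 has the unique solution $z^*=\Pi_{\mathcal F}(0)$, with value $V^*=\|z^*\|^2$.

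An estimator selects some $\hat z\in\mathcal A$ and applies the terminal state $\hat x_t=\hat x_{t|t}$ of that trajectory. Its error is $e_t=\hat x_t-x_t$.

We will use the standard projection inequalities. If $\mathcal K$ is closed and convex and $z_{\mathcal K}=\Pi_{\mathcal K}(0)$, then every $z\in\mathcal K$ satisfies
$$\langle z_{\mathcal K},z-z_{\mathcal K}\rangle\ge0,\qquad \|z-z_{\mathcal K}\|^2\le\|z\|^2-\|z_{\mathcal K}\|^2. \tag{6}$$

**Definition 1** (Admissible Estimate). Let $\kappa\ge1$ and $\Delta\ge0$. A vector $\hat z$ is *$(\kappa,\Delta)$-admissible* if there is a closed convex set $\mathcal K$ with $\mathcal F\subseteq\mathcal K\subseteq\mathcal A$ such that
$$\hat z\in\mathcal K,\qquad \|\hat z\|^2\le\kappa\min_{z\in\mathcal K}\|z\|^2+\Delta. \tag{7}$$

The $\Delta$-suboptimal estimates of [1] are the case $\kappa=1$, $\mathcal K=\mathcal F$.

**Remark 1.** Evaluating $\Pi_{\mathcal A}$ or $\Pi_{\mathcal S}$ is an unconstrained least-squares smoothing problem, solvable in time linear in $M$. The map $\Pi_{\mathcal C}$ acts on each noise vector separately, and the dual function of [1] already requires it. Our algorithm uses these maps and never evaluates $\Pi_{\mathcal F}$.

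## III. Dual Problem and Half-space Relaxation

### A. Dual problem of constrained MHE

A learned primal estimator returns $\hat x_{s|t}$ and $\hat\xi_{\cdot|t}$. Through (3), these define a vector $z^{\rm p}\in\mathcal A$. A learned dual estimator returns multipliers $\mu_i$ for the measurement equations. The multipliers of the dynamics then follow from $\pi_{t-1}=0$ and $\pi_{i-1}=A_i^{\mathrm T}\pi_i+C_i^{\mathrm T}\mu_i$. We make no assumption on how either estimator was trained.

With these multipliers, the states $\hat x_{s+1|t},\dots,\hat x_{t|t}$ cancel from
$$\sum_{i=s}^{t-1}\Big[\pi_i^{\mathrm T}(\hat x_{i+1|t}-A_i\hat x_{i|t}-\hat\xi_{i|t})+\mu_i^{\mathrm T}(y_i-C_i\hat x_{i|t}-\hat\zeta_{i|t})\Big].$$
What remains is an affine function of $z$ that vanishes on $\mathcal A$. It equals $-2\langle b,z-z^{\rm u}\rangle$, where $z^{\rm u}=\Pi_{\mathcal A}(0)$ and
$$b=\tfrac12\Big(\gamma^{-\frac{M_t}2}P_s^{\frac12}(A_s^{\mathrm T}\pi_s+C_s^{\mathrm T}\mu_s),\ \big\{\gamma^{-\frac{t-1-i}2}Q^{\frac12}\pi_i,\ \gamma^{-\frac{t-1-i}2}R^{\frac12}\mu_i\big\}_{i}\Big)\in\mathcal S^\perp. \tag{8}$$
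The dual function of [1] is therefore
$$G(b)=\min_{z\in\mathcal C}\big\{\|z\|^2-2\langle b,z-z^{\rm u}\rangle\big\}\le V^*, \tag{9}$$
and the minimum is attained at $\bar b=\Pi_{\mathcal C}(b)$. In particular, the online test "$z^{\rm p}\in\mathcal C$ and $\|z^{\rm p}\|^2\le\kappa G(b)+\Delta$" certifies $(\kappa,\Delta)$-admissibility.

### B. Relaxation defined by the dual estimate

Every dual estimate, however inaccurate, yields a linear inequality that the true trajectory satisfies. Define
$$\mathcal H=\{z\in\mathcal A:\ \langle b-\bar b,\,z-\bar b\rangle\le0\}. \tag{10}$$
Aggregating constraints in this way is the idea of surrogate duality [10].

**Lemma 1** (Half-space Relaxation). *For every $b\in\mathcal S^\perp$, we have $\mathcal F\subseteq\mathcal H$, and $\|z\|^2\ge G(b)$ for all $z\in\mathcal H$. With $a=\Pi_{\mathcal S}(b-\bar b)$,*
$$\Pi_{\mathcal H}(v)=\Pi_{\mathcal A}(v)-\frac{\langle b-\bar b,\ \Pi_{\mathcal A}(v)-\bar b\rangle_+}{\|a\|^2}\,a, \tag{11}$$
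*where the last term is omitted if $a=0$.*

*Proof.* The inclusion is the optimality condition for $\bar b=\Pi_{\mathcal C}(b)$. For $z\in\mathcal H$,
$$\|z\|^2=\|z\|^2-2\langle b,z-z^{\rm u}\rangle=G(b)+\|z-\bar b\|^2-2\langle b-\bar b,z-\bar b\rangle\ge G(b).$$
By Pythagoras' theorem, $\Pi_{\mathcal H}=\Pi_{\mathcal H}\circ\Pi_{\mathcal A}$. If $a\neq0$, then $\mathcal H$ is a half-space of $\mathcal A$ with normal $a$, which gives (11). If $a=0$, the function in (10) is constant on $\mathcal A$. Since $\mathcal H$ is nonempty, it then equals $\mathcal A$. ∎

## IV. Primal-dual Estimator Correction

In this section we convert the additive tolerance $\Delta$ into a multiplicative one. This is useful because $V^*$ vanishes together with the prior error and the noise, whereas $\Delta$ does not.

Fix a margin $\sigma>0$. We use the test
$$\|z^{\rm p}\|^2-G(b)\le\Delta,\qquad \{z:\|z-z^{\rm p}\|\le\sigma\}\subseteq\mathcal C. \tag{12}$$
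For $\sigma=0$ this would be the test of [1]. For polyhedral constraints, the second condition is a lower bound on each slack.

### A. Reducing the constraint violation

Fix an integer $J\ge1$, set $u_0=v_0=0$ and $\theta_j=2/(j+1)$, and compute for $j\in\mathbb I_{[1,J]}$
$$\begin{aligned}
\tilde u_j&=(1-\theta_j)u_{j-1}+\theta_jv_{j-1}, & z_j&=\Pi_{\mathcal H}(-\tilde u_j),\\
w_j&=\Pi_{\mathcal C}\big(z_j+\tfrac2jv_{j-1}\big), & v_j&=v_{j-1}+\tfrac j2(z_j-w_j),\\
u_j&=(1-\theta_j)u_{j-1}+\theta_jv_j.
\end{aligned} \tag{13}$$
Then put
$$\bar z=\frac{2}{J(J+1)}\sum_{j=1}^Jjz_j\in\mathcal H,\qquad \varepsilon=\|\bar z-\Pi_{\mathcal C}(\bar z)\|.$$

This is an accelerated dual gradient method with primal averaging [11], [12]. The next lemma is an estimate of Nesterov's excessive gap type [13]. Appendix A proves the form we need.

**Lemma 2** (Cost and Violation). *For every $b\in\mathcal S^\perp$,*
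$$\|\bar z\|^2+\frac{J(J+1)}4\,\varepsilon^2\le V^*. \tag{14}$$

When (12) holds, we remove the remaining violation by moving toward the interior point $z^{\rm p}$, a classical device [14]:
$$\hat z=\frac{\sigma\bar z+\varepsilon z^{\rm p}}{\sigma+\varepsilon}. \tag{15}$$

### B. Corrected primal-dual MHE

> **Algorithm 1: Corrected primal-dual MHE**
>
> **Input:** a primal and a dual estimator, $\Delta\ge0$, $\sigma>0$, $J\ge1$.
>
> **Online application** (for $t=1,2,\dots$):
> 1. Evaluate the two estimators to obtain $z^{\rm p}$ and $b$.
> 2. If (12) holds, compute $\hat z$ from (13) and (15).
> 3. Otherwise, set $\hat z=\Pi_{\mathcal H}(0)$.
> 4. Apply the terminal state of $\hat z$ as $\hat x_t$.

Each time step uses at most $J+O(1)$ evaluations of each map in Remark 1.

**Theorem 1** (Online Performance Guarantee). *Let*
$$\kappa_J=\Big(1+\frac{2\Delta}{\sigma^2J(J+1)}\Big)^2. \tag{16}$$
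*For all $z^{\rm p}\in\mathcal A$ and $b\in\mathcal S^\perp$, the output of Algorithm 1 is $(\kappa_J,0)$-admissible. Moreover:*

*(i) If (12) holds, then $\hat z\in\mathcal F$, $\|\hat z\|^2\le\kappa_JV^*$ and $\|\hat z\|^2\le\|z^{\rm p}\|^2\le V^*+\Delta$.*

*(ii) If (12) fails, then $\|\hat z-z^*\|^2\le V^*-G(b)$.*

The proof is in Appendix A. The constant $\kappa_J$ does not depend on the measurements or on the size of $V^*$.

**Remark 2.** In case (ii) the estimate may violate (4), by at most $\sqrt{V^*-G(b)}$ in the coordinates (5). If feasibility is required at every step, line 3 can call an exact solver, as in [1]. The output is then still $(\kappa_J,0)$-admissible.

## V. Stability Analysis

As in [1], [3], we derive an inequality over one window and iterate it. Those proofs compare the estimate with the true trajectory through the triangle inequality. We use the convexity of the feasible set, as proximity MHE does [7], and we also track the angle between the prior error and the directions that affect the terminal state.

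### A. Error bound

**Definition 2** (RGES, cf. [3]). An estimator is *robustly globally exponentially stable* if there are $C_0>0$ and $r\in(0,1)$ such that, for all initial conditions, all noise sequences satisfying Assumption 1 and all $t$,
$$\|e_t\|\le C_0\Big(r^t\|e_0\|+\sum_{i=0}^{t-1}r^{t-1-i}(\|\xi_i\|+\|\zeta_i\|)\Big).$$

On the window ending at $t$, start from $S_s=P_s$ and run the discounted Riccati recursion
$$S_{i+1}=\mathcal R_i(S_i):=Q+A_iD_iA_i^{\mathrm T},\qquad D_i=(\gamma S_i^{-1}+C_i^{\mathrm T}R^{-1}C_i)^{-1}. \tag{17}$$
Let $K_i=A_iD_iC_i^{\mathrm T}R^{-1}$, $\Phi_i=A_i-K_iC_i$ and $F_t=\Phi_{t-1}\cdots\Phi_s$, and define
$$\Sigma_t=S_t,\qquad \Gamma_t=\gamma^{-M_t}F_tP_sF_t^{\mathrm T}. \tag{18}$$
These matrices depend neither on the measurements nor on the constraint sets.

**Lemma 3** (Error Representation). *There is a matrix $T$ such that $e_t=T(\hat z-z^\circ)$ for every $\hat z\in\mathcal A$, and $TT^{\mathrm T}=\Sigma_t$. Its first $n$ columns form a matrix $T_0$ with $T_0T_0^{\mathrm T}=\Gamma_t$.*

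**Assumption 2.** There are $\lambda>0$ and $\phi\in[0,1]$ such that
$$\Sigma_t\preceq\lambda P_t,\qquad \Gamma_t\preceq\phi^2\Sigma_t\qquad\text{for all }t\ge M. \tag{19}$$

By Lemma 3, $\phi=1$ is always allowed. If $A_t$, $C_t$ and $P_t$ are constant, the assumption always holds, and the best $\lambda$ and $\phi^2$ are two generalized eigenvalues.

With $\alpha=\arccos(\kappa^{-1/2})$ and $\beta=\arccos\phi$, define
$$c(\kappa,\phi)=\sqrt\kappa\,\cos^2\frac{(\beta-\alpha)_+}{2},\qquad q=c(\kappa,\phi)\sqrt{\lambda\gamma^M}. \tag{20}$$
Thus $c(1,\phi)=(1+\phi)/2$ and $c(\kappa,\phi)\le c(\kappa,1)=\sqrt\kappa$.

**Lemma 4** (Approximate Projection). *Let $\mathcal K$ be a closed convex set in a Euclidean space of dimension at least two. Let $\hat z$ satisfy (7), and let $z^\circ=z^{\rm e}+z^{\rm n}\in\mathcal K$. If $\ell$ is a unit vector with $|\langle\ell,z^{\rm e}\rangle|\le\phi\|z^{\rm e}\|$, then*
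$$|\langle\ell,\hat z-z^\circ\rangle|\le c(\kappa,\phi)\|z^{\rm e}\|+\sqrt\kappa\,\|z^{\rm n}\|+\sqrt\Delta.$$

We measure the noise in a window by
$$\nu_t=\Big(\sum_{i=t-M_t}^{t-1}\gamma^{t-1-i}\big(\|\xi_i\|^2_{Q^{-1}}+\|\zeta_i\|^2_{R^{-1}}\big)\Big)^{1/2},\qquad \nu_0=0.$$

**Theorem 2** (Stability of Admissible Estimators). *Let Assumptions 1 and 2 hold, and let the estimate be $(\kappa,\Delta)$-admissible at every time. Then, for $t\ge M$,*
$$\|e_t\|_{\Sigma_t^{-1}}\le c(\kappa,\phi)\gamma^{M/2}\|e_{t-M}\|_{P_{t-M}^{-1}}+\sqrt\kappa\,\nu_t+\sqrt\Delta, \tag{21}$$
*and for $l\in\mathbb I_{[1,M-1]}$,*
$$\|e_l\|_{\Sigma_l^{-1}}\le\sqrt\kappa\big(\gamma^{l/2}\|e_0\|_{P_0^{-1}}+\nu_l\big)+\sqrt\Delta. \tag{22}$$
*For $t=kM+l$ with $k\ge1$ and $l\in\mathbb I_{[0,M-1]}$,*
$$\|e_t\|_{\Sigma_t^{-1}}\le\frac{q^k}{\sqrt\lambda}\|e_l\|_{P_l^{-1}}+\sum_{j=0}^{k-1}q^j\big(\sqrt\kappa\,\nu_{t-jM}+\sqrt\Delta\big). \tag{23}$$
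*If $q<1$, the offset in (23) is at most $\sqrt\Delta/(1-q)$. If also $\Delta=0$ and $\{\Sigma_t\}$ is bounded, the estimator is RGES with $r=q^{1/M}$.*

Lemmas 3 and 4 and Theorem 2 are proved in Appendix B.

We first apply the theorem in the setting of [1, Theorem 3]. There $A$ and $C$ are constant, and the LMI states that for all $t\ge0$ and all $x,\xi,\zeta$,
$$\|Ax+\xi\|^2_{P_t^{-1}}\le\gamma\|x\|^2_{P_t^{-1}}+\|\xi\|^2_{Q^{-1}}+2\|Cx+\zeta\|^2_{R^{-1}}. \tag{24}$$
The constant $\lambda_{\max}\ge1$ of [1] is the least number with $P_{t-M_t}\preceq\lambda_{\max}P_t$ for all $t\ge0$.

**Corollary 1** (LMI Weights). *Suppose (24) holds and $q_0:=\sqrt{\lambda_{\max}\gamma^M}<1$. Then every $(1,\Delta)$-admissible estimator satisfies, for $t=kM+l$ with $k\ge0$ and $l\in\mathbb I_{[0,M-1]}$,*
$$\|e_t\|_{P_{t-M_t}^{-1}}\le q_0^k\gamma^{l/2}\|e_0\|_{P_0^{-1}}+\sum_{j=0}^kq_0^j\nu_{t-jM}+\frac{\sqrt\Delta}{1-q_0}. \tag{25}$$

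*Proof.* Taking $\zeta=-Cx$ in (24) shows that $P_s^{-1/2}[\gamma^{-1/2}AP_s^{1/2}\ \ Q^{1/2}]$ has norm at most one. Hence $\gamma^{-1}AP_sA^{\mathrm T}+Q\preceq P_s$. Since $D_i\preceq\gamma^{-1}S_i$, induction in (17) gives $\Sigma_t\preceq P_s\preceq\lambda_{\max}P_t$ for all $t\ge1$. Now combine (22) and (23) with $\lambda=\lambda_{\max}$ and $\phi=\kappa=1$. For $l=0$, use $\lambda_{\max}\ge1$. ∎

**Remark 3.** The bound in [1] requires $\rho^M:=4q_0^2<1$. In that range, (25) improves each of its three coefficients.

- The coefficient of the initial error is at most $2^{-k}\rho^{t/2}$, compared with $2\rho^{t/2}$.
- The offset coefficient $1/(1-q_0)$ is smaller than $\sqrt{2/(1-\rho^M)}$, because $6q_0^2-4q_0+1>0$.
- By the Cauchy–Schwarz inequality, the noise term is at most
$$\frac{2/\sqrt3}{\sqrt{1-\sqrt\rho}}\ \max_{i\in\mathbb I_{[0,t-1]}}\rho^{i/4}\big(\|\xi_{t-1-i}\|^2_{Q^{-1}}+\|\zeta_{t-1-i}\|^2_{R^{-1}}\big)^{1/2},$$
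where [1] has $2$ in place of $2/\sqrt3$.

The bound printed in [1] has no term in $\zeta$, but such a term is necessary. Without constraints, if $e_0=0$, $\Delta=0$ and $\zeta_{t-1}$ is the only nonzero noise, then $e_t=K_{t-1}\zeta_{t-1}$.

The proof of Corollary 1 also shows that (24) forces the spectral radius of $A$ below $\sqrt\gamma$. Riccati weights avoid this restriction.

**Corollary 2** (Riccati Weights). *Let $P_{t+1}=\mathcal R_t(P_t)$, and suppose this sequence is bounded, say $\delta P_t\preceq Q$ for all $t\ge1$ with $\delta\in(0,1]$. Then $\Sigma_t=P_t$, and Assumption 2 holds with $\lambda=1$ and $\phi=(1-\delta)^{M/2}$. For $\kappa=1$,*
$$q=\gamma^{M/2}\,\frac{1+(1-\delta)^{M/2}}2<1\qquad\text{for all }M\ge1\text{ and }\gamma\in(0,1].$$

*Proof.* Here $S_i=P_i$. Identity (27) in Appendix B gives $\gamma^{-1}\Phi_iP_i\Phi_i^{\mathrm T}\preceq P_{i+1}-Q\preceq(1-\delta)P_{i+1}$. Apply this $M$ times. ∎

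For constant $A$ and $C$, (17) is the usual Riccati recursion for $(A/\sqrt\gamma,C,Q,\gamma R)$. It is bounded whenever $(A/\sqrt\gamma,C)$ is detectable [15, Ch. 4].

### B. Sharpness

**Theorem 3** (Worst-case Sharpness). *Let $M\ge1$, $\gamma\in(0,1]$, $\lambda>0$, $\phi\in(0,1]$, $\kappa\ge1$, $\Delta\ge0$ and $\vartheta\in(0,1)$. There is an observable time-invariant system of dimension $M+1$, with constant weights and one linear constraint on $\zeta$, that satisfies Assumptions 1 and 2 and has the following property.*

*With zero noise, some sequence of feasible estimates of cost at most $\kappa V^*+\Delta$ has errors $E_k=\|e_{kM}\|_{\Sigma_M^{-1}}$ such that $E_0>0$ and*
$$E_{k+1}\ge\vartheta qE_k\qquad\text{for all }k\ge0.$$
*If $\kappa=1$, then moreover $E_{k+1}\ge\vartheta qE_k+\sqrt{\Delta/2}$.*

The construction is in Appendix C. It is a quadratic program, so strong duality holds and the estimates pass the test of Section III-A with an optimal dual estimate.

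Whenever $q>1$, the error can therefore diverge. Taking $\kappa=1$ and $\Delta=0$ shows that this applies to exact MHE as well. For $\kappa=1$ and $q<1$, the asymptotic error can be at least $\sqrt{\Delta/2}/(1-\vartheta q)$. No analysis of the uncorrected estimator can therefore remove the offset.

**Remark 4.** Sharpness here is over all systems with the given constants. A particular system may be stable although $q>1$, and we make no claim about $q=1$.

### C. Stability without offset

**Corollary 3** (Stability of the Corrected Estimator). *Let Assumptions 1 and 2 hold, let $\{\Sigma_t\}$ be bounded, and suppose $\frac{1+\phi}2\sqrt{\lambda\gamma^M}<1$. There is a constant $C_1$, depending only on $\phi$ and $\lambda\gamma^M$, such that Algorithm 1 is RGES whenever*
$$J\ge\max\{1,\ C_1\sqrt\Delta/\sigma\}.$$
*This holds for arbitrary primal and dual estimators, with constants that do not depend on them. The error satisfies (21)–(23) with $\kappa=\kappa_J$ and without the terms $\sqrt\Delta$. With the weights of Corollary 2, the hypotheses hold for every horizon.*

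*Proof.* By continuity of $c$, there is $\bar\kappa>1$ such that $q<1$ for all $\kappa\in[1,\bar\kappa]$. Put $C_1^2=2/(\sqrt{\bar\kappa}-1)$. Then $\kappa_J\le\bar\kappa$ by (16). Apply Theorem 1 and then Theorem 2. ∎

As $J$ grows, the contraction factor tends to $\frac{1+\phi}2\sqrt{\lambda\gamma^M}$, the worst-case factor of exact MHE. The learning error affects how often (12) holds and how close the estimate is to $z^*$, but it does not enter the stability bound.

## VI. Numerical Illustration

The following values are evaluations of the formulas above. No simulation was run.

First take $\gamma=0.95$ and a constant weight satisfying (24), so that $\lambda_{\max}=1$. The table compares the guarantees, using the conservative value $\phi=1$. The last row uses $\Delta/\sigma^2=10$ and $J=20$, for which $\sqrt{\kappa_J}=22/21$.

| Result | Smallest certified horizon | Factor per window, $M=28$ | Offset, $M=28$ |
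|---|---|---|---|
| [1, Theorem 3] | 28 | 0.975 | $6.41\sqrt\Delta$ |
| Corollary 1, same estimator | 1 | 0.488 | $1.95\sqrt\Delta$ |
| Algorithm 1, $J=20$ | 2 | 0.511 | 0 |

With $J=28$, Algorithm 1 is certified for $M=1$ as well.

Next take the scalar system $A=C=Q=R=1$ with $\gamma=1$ and arbitrary closed intervals as noise sets. The LMI (24) has no solution. The Riccati weight $P=(1+\sqrt5)/2$ gives $\lambda=1$ and $\phi=(1+P)^{-M}$. For $M=1$, the uncorrected estimator has $q\approx0.691$. Algorithm 1 with $\Delta/\sigma^2=10$ and $J=20$ has $q\approx0.859$ and no offset.

## VII. Conclusions

For linear systems with closed convex noise constraints, we determined the worst-case contraction factor of suboptimal MHE in terms of two Riccati constants. With bounded Riccati weights, the primal-dual estimator is stable up to an offset for every horizon. A correction with a fixed number of projections removes the offset for arbitrary learned functions, and it keeps feasibility and near-optimality whenever the gap test is passed with a margin. We have not determined whether the margin is necessary or whether the number of projections is optimal.

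## Appendix

### A. Proofs of Lemma 2 and Theorem 1

*Proof of Lemma 2.* Put $W_j=j(j+1)/4$. Then $W_j\theta_j=j/2$, $W_j(1-\theta_j)=W_{j-1}$ and $W_j\theta_j^2\le1$. Define
$$d(u)=\min_{z\in\mathcal H}\big\{\tfrac12\|z\|^2+\langle u,z-z^*\rangle\big\},\qquad L_j(u)=\tfrac12\|z_j\|^2+\langle u,z_j-z^*\rangle.$$
Since $z^*,z_j\in\mathcal H$, we have $d\le V^*/2$ and $d\le L_j$.

The point $z_j$ attains the minimum in $d(\tilde u_j)$. By strong convexity, every $z\in\mathcal H$ satisfies
$$\tfrac12\|z\|^2+\langle u,z-z^*\rangle\ge L_j(u)+\tfrac12\|z-z_j\|^2+\langle u-\tilde u_j,z-z_j\rangle.$$
Hence $d(u)\ge L_j(u)-\frac12\|u-\tilde u_j\|^2$. Take $u=u_j$, and use that $L_j$ is affine and $u_j-\tilde u_j=\theta_j(v_j-v_{j-1})$. This gives
$$W_jd(u_j)\ge W_{j-1}d(u_{j-1})+\tfrac j2L_j(v_j)-\tfrac12\|v_j-v_{j-1}\|^2. \tag{26}$$

By (13), $\frac2jv_j$ is the residual of the projection that defines $w_j$. Since $z^*\in\mathcal C$, it follows that $\langle v_j,z^*-w_j\rangle\le0$. Therefore
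$$\tfrac j2L_j(v_j)\ge\tfrac j4\|z_j\|^2+\tfrac j2\langle v_j,z_j-w_j\rangle=\tfrac j4\|z_j\|^2+\langle v_j,v_j-v_{j-1}\rangle.$$
Substituting into (26),
$$W_jd(u_j)-W_{j-1}d(u_{j-1})\ge\tfrac j4\|z_j\|^2+\tfrac12\|v_j\|^2-\tfrac12\|v_{j-1}\|^2.$$
Sum over $j$, and use $d\le V^*/2$ and convexity of the squared norm:
$$W_JV^*\ge\sum_{j=1}^J\tfrac j2\|z_j\|^2+\|v_J\|^2\ge W_J\|\bar z\|^2+\|v_J\|^2.$$
Finally, $v_J=W_J(\bar z-\bar w)$ with $\bar w=W_J^{-1}\sum_j\frac j2w_j\in\mathcal C$. Thus $\|v_J\|\ge W_J\varepsilon$, and (14) follows. ∎

*Proof of Theorem 1.* Suppose (12) fails. Then $\hat z=\Pi_{\mathcal H}(0)$ is $(1,0)$-admissible with $\mathcal K=\mathcal H$, and hence $(\kappa_J,0)$-admissible. By (6) and Lemma 1,
$$\|z^*-\hat z\|^2\le V^*-\|\hat z\|^2\le V^*-G(b).$$

Suppose now that (12) holds, and put $\tau=\varepsilon/(\sigma+\varepsilon)$. Then $\hat z=(1-\tau)\bar z+\tau z^{\rm p}\in\mathcal A$. Write $\bar z=\Pi_{\mathcal C}(\bar z)+\varepsilon f$ with $\|f\|\le1$. Since $(1-\tau)\varepsilon=\tau\sigma$,
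$$\hat z=(1-\tau)\Pi_{\mathcal C}(\bar z)+\tau(z^{\rm p}+\sigma f)\in\mathcal C.$$
So $\hat z$ is feasible. By (14), feasibility of $z^{\rm p}$, (12) and (9),
$$\|\bar z\|^2\le V^*\le\|z^{\rm p}\|^2\le V^*+\Delta,$$
which gives $\|\hat z\|\le\|z^{\rm p}\|$.

Let $h=\sqrt{V^*}$. If $h=0$, then (14) gives $\bar z=0$ and $\varepsilon=0$, so $\hat z=0$. If $h>0$, then (14) gives $\|\bar z\|\le h-W_J\varepsilon^2/(2h)$. Also $\|z^{\rm p}\|\le h+\sqrt\Delta$. Therefore
$$\|\hat z\|\le h+(1-\tau)\Big(\frac{\sqrt\Delta}{\sigma}\varepsilon-\frac{W_J}{2h}\varepsilon^2\Big)\le h+\frac{h\Delta}{2W_J\sigma^2}=\sqrt{\kappa_J}\,h,$$
where the second inequality maximizes the bracket over $\varepsilon$. This proves (i), and admissibility follows with $\mathcal K=\mathcal F$. ∎

### B. Proofs of Lemmas 3 and 4 and Theorem 2

*Proof of Lemma 3.* Let $\delta x_i$, $\delta\xi_i$ and $\delta\zeta_i$ be the differences between the trajectory of $\hat z$ and the true one. By (1) and (3), $\delta\zeta_i=-C_i\delta x_i$, so
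$$\delta x_{i+1}=\Phi_i\delta x_i+\delta\xi_i-K_i\delta\zeta_i.$$
Put $\Psi_i=\gamma^{-(t-1-i)/2}\Phi_{t-1}\cdots\Phi_{i+1}$, with $\Psi_{t-1}=I$. Solving the recursion and using (5) gives $e_t=T(\hat z-z^\circ)$ with
$$T=\Big[\gamma^{-M_t/2}F_tP_s^{1/2},\ \big\{\Psi_iQ^{1/2},\ -\Psi_iK_iR^{1/2}\big\}_{i=s}^{t-1}\Big].$$
In particular, $T_0T_0^{\mathrm T}=\Gamma_t$.

Since $\Phi_i=\gamma A_iD_iS_i^{-1}$, we have $\gamma^{-1}\Phi_iS_i\Phi_i^{\mathrm T}+K_iRK_i^{\mathrm T}=A_iD_iA_i^{\mathrm T}$. This gives the Joseph form of (17),
$$S_{i+1}=\gamma^{-1}\Phi_iS_i\Phi_i^{\mathrm T}+Q+K_iRK_i^{\mathrm T}. \tag{27}$$
Iterating it yields $\Sigma_t=\Gamma_t+\sum_i\Psi_i(Q+K_iRK_i^{\mathrm T})\Psi_i^{\mathrm T}=TT^{\mathrm T}$. ∎

*Proof of Lemma 4.* Let $z_{\mathcal K}=\Pi_{\mathcal K}(0)$.

*Step 1: removing $\Delta$.* We find $z'\in\mathcal K$ with
$$\|z'\|^2\le\kappa\|z_{\mathcal K}\|^2,\qquad \|\hat z-z'\|\le\sqrt\Delta. \tag{28}$$
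If $\|\hat z\|^2\le\kappa\|z_{\mathcal K}\|^2$, take $z'=\hat z$. Otherwise, choose $\tau\in[0,1)$ so that $z'=z_{\mathcal K}+\tau(\hat z-z_{\mathcal K})$ has $\|z'\|^2=\kappa\|z_{\mathcal K}\|^2$. By (6), $\langle z',\hat z-z_{\mathcal K}\rangle\ge0$, and so $\langle z',\hat z-z'\rangle\ge0$. Hence $\|\hat z-z'\|^2\le\|\hat z\|^2-\|z'\|^2\le\Delta$.

If $z'=z^\circ$, the lemma follows. Otherwise write $z'-z^\circ=\varrho f$ with $\varrho>0$ and $\|f\|=1$. Then $z^\circ\ne0$, since $z^\circ=0$ would force $z'=0$ by (28).

*Step 2: bounding $\varrho$.* We claim that there is a unit vector $f'$ with
$$\angle(f,f')\le\alpha,\qquad \varrho\le\sqrt\kappa\,|\langle f',z^\circ\rangle|. \tag{29}$$
Write $z^\circ=-h_1f+h_2f_\perp$, where $h_2\ge0$ and $f_\perp$ is a unit vector orthogonal to $f$. Then $\|z'\|^2=(\varrho-h_1)^2+h_2^2$.

Suppose $h_1\ge0$. If $\varrho>h_1$, the point $z^\circ+h_1f$ lies between $z^\circ$ and $z'$. It therefore belongs to $\mathcal K$, and its norm is $h_2$. Then (28) gives $(\varrho-h_1)^2\le(\kappa-1)h_2^2$. Whether or not $\varrho>h_1$, we obtain
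$$\varrho\le h_1+\sqrt{\kappa-1}\,h_2=\sqrt\kappa\,(h_1\cos\alpha+h_2\sin\alpha).$$
So (29) holds with $f'=f\cos\alpha-f_\perp\sin\alpha$.

Suppose $h_1<0$. Then $\varrho^2+\|z^\circ\|^2\le\|z'\|^2\le\kappa\|z^\circ\|^2$, so $\varrho\le\sqrt\kappa\,\|z^\circ\|\sin\alpha$. Rotating the line of $f$ toward the line of $z^\circ$ by at most $\alpha$ gives a unit vector $f'$ with $\angle(f',z^\circ)\le\pi/2-\alpha$. Then $|\langle f',z^\circ\rangle|\ge\|z^\circ\|\sin\alpha$, and (29) holds again.

*Step 3: the angle estimate.* By (29),
$$|\langle\ell,z'-z^\circ\rangle|\le\sqrt\kappa\,|\langle\ell,f\rangle|\,|\langle f',z^{\rm e}\rangle|+\sqrt\kappa\,\|z^{\rm n}\|. \tag{30}$$
If $z^{\rm e}=0$, the first term vanishes. Otherwise let $\psi_1=\angle(\ell,f)$ and $\psi_2=\angle(f',z^{\rm e})$. The triangle inequality gives $\psi_1+\alpha+\psi_2\ge\angle(\ell,z^{\rm e})\ge\beta$. Hence
$$\cos\psi_1\cos\psi_2\le\cos^2\frac{\psi_1+\psi_2}2\le\cos^2\frac{(\beta-\alpha)_+}2.$$
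The first term in (30) is thus at most $c(\kappa,\phi)\|z^{\rm e}\|$. Adding the distance bound in (28) completes the proof. ∎

*Proof of Theorem 2.* Split $z^\circ=z^{\rm e}+z^{\rm n}$, where $z^{\rm e}$ keeps the first block of (5) and $z^{\rm n}$ keeps the others. Then
$$\|z^{\rm e}\|=\gamma^{M_t/2}\|e_s\|_{P_s^{-1}},\qquad \|z^{\rm n}\|=\nu_t.$$
Also $z^\circ\in\mathcal F\subseteq\mathcal K$, where $\mathcal K$ is the set in Definition 1.

For a unit vector $v\in\mathbb R^n$, put $\ell=T^{\mathrm T}\Sigma_t^{-1/2}v$. By Lemma 3, $\|\ell\|=1$ and $\langle\ell,\hat z-z^\circ\rangle=v^{\mathrm T}\Sigma_t^{-1/2}e_t$. For $t\ge M$, (19) gives
$$|\langle\ell,z^{\rm e}\rangle|\le\|T_0^{\mathrm T}\Sigma_t^{-1/2}v\|\,\|z^{\rm e}\|\le\phi\|z^{\rm e}\|.$$
Apply Lemma 4 and maximize over $v$ to obtain (21). For $t<M$, the same argument with $\phi=1$ gives (22).

For $i\ge M$, (19) implies $\|e_i\|_{P_i^{-1}}\le\sqrt\lambda\,\|e_i\|_{\Sigma_i^{-1}}$. Applying (21) at the times $t,t-M,\dots,l+M$ therefore gives (23).

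Finally, let $q<1$, $\Delta=0$ and $r=q^{1/M}$. We have $q^k\le q^{-1}r^t$, and $q^j\le q^{-1}r^{t-1-i}$ for each index $i$ in the window ending at $t-jM$. Each $\nu_{t-jM}$ is at most a constant times the sum of the noise norms in its window. The finitely many start-up errors $e_l$ are bounded by (22). Boundedness of $\{\Sigma_t\}$ now turns (22) and (23) into the inequality of Definition 2. ∎

### C. Proof of Theorem 3

*Step 1: the system.* Choose $g\in(0,\lambda)$, $\beta'\in(\max\{\alpha,\beta\},\pi/2)$ and $\epsilon\in(0,1)$. The interval for $\beta'$ is nonempty because $\phi>0$. Put $\omega=(\alpha+\beta')/2$.

Write the state as $x=(v,x^{(1)},\dots,x^{(M)})$ and abbreviate $u=x^{(M)}$. Define
$$Ax=\sqrt\gamma\,\big(0,\ \sqrt g\,(u\cos\beta'+v\sin\beta'),\ x^{(1)},\dots,x^{(M-1)}\big),\qquad Cx=(v,u),$$
$$P^{-1}=\operatorname{diag}(\epsilon,(1-\epsilon)I_M),\quad Q=\operatorname{diag}(\lambda/\epsilon,\epsilon I_M),\quad R^{-1}=\gamma\operatorname{diag}(1-\epsilon,\epsilon),$$
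$$\Xi_\xi=\mathbb R^{M+1},\qquad \Xi_\zeta=\{\zeta\in\mathbb R^2:\ \zeta^{(1)}\cos\omega\le\zeta^{(2)}\sin\omega\}.$$
The system is observable, since $v$ is measured and $x^{(j)}$ reaches the output after $M-j$ steps.

*Step 2: Assumption 2.* Let $N=\gamma^{-1}C^{\mathrm T}R^{-1}C=\operatorname{diag}(1-\epsilon,0,\dots,0,\epsilon)$, so that $\Phi_i=A(I+S_iN)^{-1}$. The map $D\mapsto\gamma^{-1}ADA^{\mathrm T}$ sends $\operatorname{diag}(d_0,\dots,d_M)$ to
$$\operatorname{diag}\big(0,\ g(d_M\cos^2\beta'+d_0\sin^2\beta'),\ d_1,\dots,d_{M-1}\big).$$
Hence $\Sigma_M$ and $\Gamma_M$ result from $M$ steps of the diagonal recursions
$$S^+=Q+\gamma^{-1}AS(I+SN)^{-1}A^{\mathrm T},\qquad \Gamma^+=\gamma^{-1}A\Gamma(I+SN)^{-2}A^{\mathrm T},$$
both started at $P$.

Let $\epsilon\to0$. At every step, the $v$-entry of $S(I+SN)^{-1}$ tends to $1$ and that of $\Gamma(I+SN)^{-2}$ tends to $0$. In the limit, the other $M$ entries start at $1$ and shift cyclically. Each passes exactly once from position $M$ to position $1$, where it becomes $g$ in $S$ and $g\cos^2\beta'$ in $\Gamma$.

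The last $M$ diagonal entries of $\Sigma_M$ thus tend to $g<\lambda$, and those of $\Gamma_M$ tend to $g\cos^2\beta'<\phi^2g$. The $v$-entry of $\Sigma_M$ is exactly $\lambda/\epsilon$, which is $\lambda$ times that of $P$. The $v$-entry of $\Gamma_M$ is $0$. For small $\epsilon$, therefore, (19) holds and the $u$-entry of $\Sigma_M$ is at most $\lambda$.

*Step 3: one window.* Let the true state and all noise be zero. Consider a full window whose prior has $u$-coordinate $r>0$ and all other coordinates zero. Put $r'=(1-\epsilon)r$.

Let $(u,v)$ denote the corresponding coordinates of the initial state of a feasible trajectory. The first constraint on $\hat\zeta$ reads $u\sin\omega\le v\cos\omega$. The arrival cost and the first measurement term give
$$V\ge\gamma^M\big[(u-r')^2+v^2+\epsilon(1-\epsilon)r^2\big]\ge\gamma^M\big[r'^2\sin^2\omega+\epsilon(1-\epsilon)r^2\big]. \tag{31}$$

For $\tau>0$, take the trajectory with initial coordinates $(u,v)=\tau(\cos\omega,\sin\omega)$, all other initial coordinates zero, and $\hat\xi=0$. All later outputs in the window vanish, so this trajectory is feasible. Its cost equals the right side of (31) plus $\gamma^M(\tau-r'\cos\omega)^2$. The right side of (31) is therefore $V^*$, and the choice
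$$\tau=r'\cos\omega+\sqrt{(\kappa-1)r'^2\sin^2\omega+\gamma^{-M}\Delta}$$
has cost at most $\kappa V^*+\Delta$. The terminal state has the same form as the prior, with $u$-coordinate
$$r^+=\sqrt{g\gamma^M}\,\chi\,\tau,\qquad \chi:=\cos(\beta'-\omega)=\cos(\omega-\alpha)=\cos\frac{\beta'-\alpha}2.$$

*Step 4: iteration.* Start from $r=1$. Use the estimate of Step 3 at the times $M,2M,\dots$, and the exact minimizer at all other times. Since $\cos\omega+\sqrt{\kappa-1}\sin\omega=\sqrt\kappa\,\chi$, we obtain
$$E_{k+1}\ge q'E_k,\qquad q'=(1-\epsilon)\sqrt\kappa\,\chi^2\sqrt{g\gamma^M}.$$
If $\kappa=1$, then $r^+=q'r+\chi\sqrt{g\Delta}$. The bound on the $u$-entry of $\Sigma_M$ then gives
$$E_{k+1}\ge q'E_k+\chi\sqrt{g\Delta/\lambda}.$$

As $g\uparrow\lambda$, $\beta'\downarrow\max\{\alpha,\beta\}$ and $\epsilon\downarrow0$, we have $q'\to q$. For $\kappa=1$, also $\chi^2g/\lambda\to(1+\phi)/2>1/2$. Choose $g$ and $\beta'$ close enough to their limits, and then choose $\epsilon$ small enough that Step 2 applies and $q'\ge\vartheta q$. Both inequalities of the theorem follow. ∎

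## References

[1] W. Cao, J. Duan, S. E. Li, C. Chen, C. Liu, and Y. Wang, "Primal-dual estimator learning: an offline constrained moving horizon estimation method with feasibility and near-optimality guarantees," arXiv:2204.02857, 2022.

[2] C. V. Rao, J. B. Rawlings, and J. H. Lee, "Constrained linear state estimation—a moving horizon approach," *Automatica*, vol. 37, 2001.

[3] J. D. Schiller, S. Muntwiler, J. Köhler, M. N. Zeilinger, and M. A. Müller, "A Lyapunov function for robust stability of moving horizon estimation," *IEEE Trans. Automatic Control*, vol. 68, pp. 7466–7481, 2023.

[4] A. Alessandri, "Robust moving horizon estimation for nonlinear systems: From perfect to imperfect optimization," *Automatica*, vol. 175, 112187, 2025.

[5] S. Knüfer and M. A. Müller, "Nonlinear full information and moving horizon estimation: Robust global asymptotic stability," *Automatica*, vol. 150, 110603, 2023.

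[6] Y. Yang, C. Manzie, and Y. Pu, "Sub-optimal moving horizon estimation in feedback control of linear constrained systems," arXiv:2304.06216, 2023.

[7] M. Gharbi, B. Gharesifard, and C. Ebenbauer, "Anytime proximity moving horizon estimation: Stability and regret," arXiv:2006.14303, 2020.

[8] J. D. Schiller and M. A. Müller, "Suboptimal nonlinear moving horizon estimation," arXiv:2108.13750, 2021.

[9] X. Zhang, M. Bujarbaruah, and F. Borrelli, "Near-optimal rapid MPC using neural networks: A primal-dual policy learning framework," *IEEE Trans. Control Systems Technology*, vol. 29, 2021.

[10] H. J. Greenberg and W. P. Pierskalla, "Surrogate mathematical programming," *Operations Research*, vol. 18, 1970.

[11] P. Tseng, "On accelerated proximal gradient methods for convex-concave optimization," manuscript, 2008.

[12] P. Patrinos and A. Bemporad, "An accelerated dual gradient-projection algorithm for embedded linear model predictive control," *IEEE Trans. Automatic Control*, vol. 59, 2014.

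[13] Y. Nesterov, "Excessive gap technique in nonsmooth convex minimization," *SIAM J. Optimization*, vol. 16, 2005.

[14] S. M. Robinson, "An application of error bounds for convex programming in a linear space," *SIAM J. Control*, vol. 13, 1975.

[15] B. D. O. Anderson and J. B. Moore, *Optimal Filtering*. Prentice-Hall, 1979.
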